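# How many rounds reveal the exact least squares local model when step sizes are secret?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who eavesdrops FedAvg can compute a client's least squares local model from $d+1$ generic rounds, where $d$ is the number of features, if the client uses full batches and a fixed learning rate. For general first-order clients, the known lower bound is $\Omega(d)$ rounds. We determine, up to one round, what is needed when the client takes $K$ full-batch steps per round with secret random step sizes. We assume that the client's Hessian and local model, the server models and the step sizes have a joint density. For $2\le K\le d-1$, let

$$T_0=\left\lceil \frac{d^2+3d-2}{2(d-K)}\right\rceil .$$

With fewer than $T_0$ rounds, every attack has probability zero of returning the exact local model. Almost surely, $T_0$ rounds leave finitely many candidates and $T_0+1$ rounds leave one. The threshold thus grows from about $d/2$ at $K=2$ to about $d^2/2$ at $K=d-1$. For $K\ge d$, no finite number of rounds suffices. We also give an attack that uses more rounds but runs in polynomial time for each fixed $K<d$. All results concern exact recovery in exact arithmetic.

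## 1 Introduction

In federated learning (FL) [1], clients exchange model updates with a server and keep their data. These updates can still disclose training samples [2]. Xu and Neglia [3] showed that they can also disclose the *local model*, the minimizer of the client's own loss. For least squares trained by full-batch FedAvg, their adversary needs $d+1$ rounds and does not need to know the learning rate. They also give an $\Omega(d)$ lower bound for clients whose update rule is a *first-order black box*, that is, any rule that moves within the span of the gradients it has computed. Later works [4, 5] state this bound for one local step, and bound the reconstruction error under gradient noise. To our knowledge, no superlinear lower bound is known for exact reconstruction in the full-batch setting.

The upper and lower bounds of [3] concern different sets of clients. The attack needs the client to apply the same affine map in every round, whereas a black box may change its step sizes at will. Secret step sizes have in fact been proposed as a defense. Farokhi et al. [6] study them for quadratic objectives when the eavesdropper sees every gradient step. Wang and Poor [7] use a separate random step size for each coordinate, which leaves the span of the gradients and is not covered here. In FL, a client takes several steps between two messages, and the intermediate iterates are hidden too.

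In this paper, we study black boxes that evaluate $K$ gradients per round and combine them with secret random coefficients. Our results hold under the density assumption of Sec. 2, which we verify for FedAvg under a spanning condition on the other clients' data.

First, for $2\le K\le d-1$, we show that the number of rounds needed for exact reconstruction is $T_0$ or $T_0+1$ (Sec. 3.1). For these clients, the $\Omega(d)$ bound therefore improves to a tight $\Theta(d^2/(d-K))$, and it holds for random data rather than for one constructed instance. The result also shows that the defense can backfire. If $2\le K\le (d-5)/2$, secret random step sizes expose the local model in *fewer* rounds than a public constant learning rate does. Second, we give an explicit attack for $1\le K\le d-1$ that only solves linear systems and uses $d\binom{d+K}{K}$ rounds (Sec. 3.2).

Testing generic identifiability through the rank of a Jacobian is standard; see, e.g., [8]. Our main work is to compute this rank for all $2\le K<d$ and every number of rounds. We do so by sending coordinates to infinity at different speeds, an idea used by Draisma [9] for secant varieties. The explicit attack borrows the idea of fitting and then differentiating polynomials from Vidal, Ma and Sastry [10].

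## 2 Motivation

The attacked client $c$ has the loss $\mathcal L_c(\theta)=\|\mathbf X\theta-\mathbf y\|^2/m$, where $\mathbf X\in\mathbb R^{m\times d}$ has rank $d$. Let $\mathbf H=2\mathbf X^T\mathbf X/m\succ0$ be its Hessian and $a=\theta_c^*$ its local model, so that $\nabla\mathcal L_c(\theta)=\mathbf H(\theta-a)$.

In the $t$-th eavesdropped round, the client receives $\theta_t$ and returns $\theta_t-\Delta_t$. By induction on the steps, a first-order black box with $K$ gradient evaluations produces an update in the span of $\mathbf H(\theta_t-a),\dots,\mathbf H^K(\theta_t-a)$. Hence

$$\Delta_t=q_t(\mathbf H)(\theta_t-a),\qquad q_t\in\mathcal Q=\{q\in\mathbb R[\lambda]:\deg q\le K,\ q(0)=0\}\cong\mathbb R^K. \tag{1}$$

The adversary knows $K$ and sees the messages $\mathcal M^c=(\theta_t,\Delta_t)_{t=1}^T$. It does not see the polynomials $q_t$.

**Assumption D.** The tuple $(\mathbf H,a,\theta_1,q_1,\dots,\theta_T,q_T)$ has a joint Lebesgue density, where $\mathbf H$ ranges over the symmetric matrices.

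No independence is required. Our lower bound allows the adversary to know this density, and our attacks do not use it.

An *explanation* of $\mathcal M^c$ is a pair $(\mathbf H',a')$ with $\mathbf H'\succ0$ that satisfies (1) for some $q'_1,\dots,q'_T\in\mathcal Q$. We then call $a'$ a *candidate*. A rescaling of $\mathbf H'$ can be absorbed into the polynomials. We therefore set

$$n=\frac{d(d+3)}2-1,\qquad r=d-K .$$

There are $n$ unknowns common to all rounds. Each round brings $d$ equations and $K$ new unknowns, which suggests the threshold $T_0=\lceil n/r\rceil$.

This count proves neither bound. The equations might be dependent, and $a$ might be determined before $\mathbf H$ is. With a known constant learning rate, for instance, the same reasoning predicts about $d/2$ rounds, although $d+1$ are needed (Observation 3).

## 3 Local model reconstruction

Our main example of (1) is Algo. 1, for which $q_t(\lambda)=1-\prod_{l=1}^K(1-\eta_l\lambda)$.

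---
**Algorithm 1** Local update with secret step sizes

1: $\theta_c\leftarrow\theta$
2: **for** $l=1,\dots,K$ **do**
3: &emsp; Draw a fresh private step size $\eta_l$ from a distribution with a density
4: &emsp; $\theta_c\leftarrow\theta_c-\eta_l\nabla\mathcal L_c(\theta_c)$
5: Return $\theta_c$

---

**Observation 1.** *Suppose that all clients run Algo. 1 in every round and that the server averages their models with fixed positive weights. Suppose that $(\mathbf H,a)$ and the initial model have a joint density and are independent of the step sizes. Let the other clients $e\neq c$ have fixed least squares losses with Hessians $\mathbf H_e$, such that the vectors $\mathbf H_e^l\nabla\mathcal L_e(0)$, for $e\ne c$ and $0\le l<K$, span $\mathbb R^d$. Then Assumption D holds for any fixed set of $T$ rounds.*

*Proof.* Up to sign, the coefficients of a client's polynomial are the elementary symmetric functions of its step sizes. The Jacobian of this map is a Vandermonde determinant, which is nonzero almost everywhere. So the coefficients have a density.

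The vectors $\mathbf H_e^l\nabla\mathcal L_e(\theta)$ are polynomial in $\theta$ and span $\mathbb R^d$ at $\theta=0$. They therefore span it for almost every $\theta$. For such a current model $\theta$, the next server model is a surjective affine function of the other clients' fresh coefficients. It thus has a density conditionally on $(\mathbf H,a)$, on the past, and on the current polynomial of client $c$. Induction gives a joint density for any initial segment of rounds, and marginals of a density are densities. $\square$

The spanning condition holds for generic data as soon as there are $\lceil d/K\rceil$ other clients. One example suffices to see this. Take diagonal Hessians with distinct positive entries, and gradients at $0$ that are indicators of $K$-element sets covering all coordinates.

### 3.1 Number of rounds for exact model reconstruction

**Theorem 2.** *Let Assumption D hold and let $2\le K\le d-1$.*

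1. *If $T<T_0$, then some $k=\min\{d,\,n-Tr\}\ge1$ coordinates of $\theta_c^*$ have a joint density with $\mathcal M^c$. Consequently, every attack returns $\theta_c^*$ with probability zero.*
2. *If $T\ge T_0$, then almost surely there are finitely many candidates.*
3. *If $T\ge T_0+1$, then almost surely $\theta_c^*$ is the only candidate.*

*If instead $K\ge d$, then $(\theta_c^*,\mathcal M^c)$ has a joint density for every $T$.*

*Proof.* Let $\Psi$ be the polynomial map that sends $(\mathbf H,a,(\theta_t,q_t)_t)$ to $\mathcal M^c\in\mathbb R^{2dT}$. Its domain has dimension $n+1+T(d+K)$. Write $u_+=\max\{u,0\}$. Lemma 6 in the appendix shows that, at almost every point with $\mathbf H\succ0$,

$$\dim\ker D\Psi=1+(n-Tr)_+,\qquad \dim\big(\ker D\Psi\cap\{\delta a=0\}\big)=1+(n-d-Tr)_+ . \tag{2}$$

The kernel always contains the direction that rescales $\mathbf H$.

*Part 1.* Here $Tr<n$. By (2), $D\Psi$ has rank $T(d+K)+Tr=2dT$, so it is onto. Also by (2), the projection of its kernel on the $a$ component has dimension

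$$(n-Tr)-(n-d-Tr)_+=k .$$

Fix a point where (2) holds, and choose a set $J$ of $k$ coordinates onto which this projection is surjective. The polynomial map $(\Psi,a_J)$ has a surjective differential at that point, and hence almost everywhere. Such a map pulls null sets back to null sets, so $(\mathcal M^c,a_J)$ has a density. Given $\mathcal M^c$, the law of $a_J$ therefore has no atom, and any guess fails almost surely.

*Part 2.* We use the following facts on semialgebraic sets [11, Ch. 2]. They are closed under images and preimages by polynomial maps. Such maps do not increase dimension, and they preserve it when their fibers are finite. A discrete semialgebraic set is finite, and one of less than full dimension is null.

Normalize $\operatorname{tr}\mathbf H=1$, adjusting the $q_t$ accordingly. The normalized tuples with $\mathbf H\succ0$ form an open subset $\mathcal X$ of an affine space, and the true tuple has a density on $\mathcal X$. Since $Tr\ge n$, the kernel in (2) consists only of the rescaling direction, which the normalization removes.

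Hence $\Psi|_{\mathcal X}$ is an immersion outside the zero set $\Sigma\subset\mathcal X$ of a nonzero polynomial. Multiply this polynomial by the discriminant of $\mathbf H$, so that $\Sigma$ also contains all tuples with a repeated eigenvalue.

On $\mathcal X\setminus\Sigma$, the fibers of $\Psi$ are discrete and thus finite. It follows that

$$\dim\big(\Psi^{-1}(\Psi(\Sigma))\cap(\mathcal X\setminus\Sigma)\big)\le\dim\Psi(\Sigma)<\dim\mathcal X .$$

Almost surely, then, $\mathcal M^c\notin\Psi(\Sigma)$, and its whole fiber in $\mathcal X$ avoids $\Sigma$. So there are finitely many normalized explanations, and each has distinct eigenvalues.

*Part 3.* Let $\mathcal W(\mathbf H,a)$ be the space of polynomial maps $w:\mathbb R^d\to\mathbb R^d$ of degree at most $K$ such that

$$w(\theta)^Tq(\mathbf H)(\theta-a)=0\qquad\text{for all }\theta\in\mathbb R^d,\ q\in\mathcal Q. \tag{3}$$

When $\mathbf H$ has distinct eigenvalues, Lemma 7 shows that $a$ is the only common zero of the derivatives of order $K-1$ of these maps.

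Condition on $(\mathbf H,a)$ and on $(\theta_t,q_t)_{t\le T_0}$. Let $(\mathbf H',a')$ be one of the finitely many normalized explanations of these rounds, with $a'\ne a$. An inclusion $\mathcal W(\mathbf H',a')\subseteq\mathcal W(\mathbf H,a)$ would force $a=a'$ by Lemma 7. So some $w$ belongs to the first space and not to the second.

For this $w$, the left side of (3) is a nonzero polynomial in $(\theta,q)$. By Assumption D, $w(\theta_{T_0+1})^T\Delta_{T_0+1}\neq0$ almost surely. This quantity would vanish if $(\mathbf H',a')$ explained round $T_0+1$. All wrong candidates are therefore eliminated.

*The case $K\ge d$.* Almost surely $\mathbf H$ has distinct eigenvalues and no $\theta_t-a$ is orthogonal to an eigenvector. By interpolation, the linear map $q\mapsto q(\mathbf H)(\theta_t-a)$ is then onto $\mathbb R^d$. So $(\Delta_t)_t$ has a density conditionally on $(\mathbf H,a,(\theta_t)_t)$. $\square$

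For comparison, a constant learning rate keeps the local model undetermined for $d$ rounds, whatever the number of local steps.

**Observation 3.** *Suppose that the client takes $K\ge1$ steps with a public constant learning rate $\eta$, where $0\prec\eta\mathbf H\prec\mathbf I$. If $T\le d$ and the vectors $\theta_t-a$ are linearly independent, then a half-line of local models is consistent with the messages.*

*Proof.* As in [3], $\Delta_t=\mathbf W(\theta_t-a)$ with $\mathbf W=\mathbf I-(\mathbf I-\eta\mathbf H)^K$, and $0\prec\mathbf W\prec\mathbf I$. The $\Delta_t$ are independent, so some $v$ satisfies $v^T\Delta_t=1$ for all $t$. For $\varepsilon\ge0$, put $\mathbf W_\varepsilon=(\mathbf W^{-1}+\varepsilon vv^T)^{-1}$. Then

$$\Delta_t=\mathbf W_\varepsilon\big(\theta_t-(a-\varepsilon v)\big).$$

Since $0\prec\mathbf W_\varepsilon\prec\mathbf I$, this matrix arises from the Hessian $(\mathbf I-(\mathbf I-\mathbf W_\varepsilon)^{1/K})/\eta\succ0$. $\square$

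If $2\le K\le(d-5)/2$, then $(d-1)r\ge(d-1)(d+5)/2\ge n$, so $T_0+1\le d$. In this range, secret random step sizes make the local model identifiable earlier.

### 3.2 An explicit attack

The candidate in Theorem 2 is defined by a system of polynomial equations, which we do not know how to solve efficiently. With more rounds, linear algebra suffices.

---
**Algorithm 2** Local model reconstruction against secret step sizes

// *Input: $K$ and $\mathcal M^c$*

1: Compute a basis of the polynomial maps $w:\mathbb R^d\to\mathbb R^d$ of degree at most $K$ with $w(\theta_t)^T\Delta_t=0$ for all $t$
2: Take all partial derivatives of order $K-1$ of their components, which are affine functions
3: Return the common zero of these functions

---

**Theorem 4.** *Let Assumption D hold, let $1\le K\le d-1$, and let $M=d\binom{d+K}{K}$. Given $T=M$ rounds, Algo. 2 almost surely returns $\theta_c^*$, using $O(M^3)$ arithmetic operations.*

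*Proof.* Let $\mathcal W_t$ be the space of maps that satisfy the equations of line 1 for the first $t$ rounds. It contains $\mathcal W(\mathbf H,a)$, and $\dim\mathcal W_0=M$. If some $w\in\mathcal W_t$ violates (3), then almost surely $w\notin\mathcal W_{t+1}$, as in Part 3 above. The dimension thus drops in every round until the two spaces agree, so $\mathcal W_M=\mathcal W(\mathbf H,a)$. Lemma 7 now gives correctness.

Line 1 solves an $M\times M$ system. Line 3 solves at most $M^2$ equations in $d$ unknowns, and $d^2\le M$. $\square$

## 4 Example

Table 1 evaluates Theorem 2 for $d=100$. With a constant learning rate, 101 generic rounds are needed for every $K$.

| Local steps $K$ | 2 | 10 | 50 | 90 | 99 | $\ge100$ |
|---|---|---|---|---|---|---|
| Rounds necessary | 53 | 58 | 103 | 515 | 5149 | no finite number |
| Rounds sufficient | 54 | 59 | 104 | 516 | 5150 | no finite number |

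Table 1: Rounds for exact reconstruction with secret random step sizes. The values are computed from the formula for $T_0$.

## 5 Conclusion

For full-batch least squares under Assumption D, exact reconstruction against $K$ secret steps takes $T_0$ or $T_0+1$ rounds when $2\le K<d$, and is impossible in finitely many rounds when $K\ge d$. The lower bound does not exclude approximate reconstruction, so it is not a general privacy guarantee. It remains open when the extra round is needed, whether an efficient attack can work near the threshold, and how much numerical precision such an attack would require.

## A Proofs for Section 3 (Local model reconstruction)

Throughout, $K\le d-1$ and $\mathbf H\succ0$ has distinct eigenvalues $\lambda_1,\dots,\lambda_d$. We work in an orthonormal eigenbasis and write $[d]=\{1,\dots,d\}$.

**The constraints of one round.** A round is a pair $(x,q)$, where $q\in\mathcal Q$ and $x=\theta-a$ has no zero coordinate. Keep $\theta$ fixed, and perturb $\mathbf H$ by a symmetric matrix $E$, $a$ by $\alpha$, and $q$ by $\delta q\in\mathcal Q$. To treat $\alpha$ as an extra column of $E$, set

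$$\lambda_0=0,\qquad x_0=1,\qquad E_{i0}=-\lambda_i\alpha_i .$$

Let $q[i,j]=(q(\lambda_i)-q(\lambda_j))/(\lambda_i-\lambda_j)$ for $i\ne j$, and $q[i,i]=q'(\lambda_i)$. The derivative of $\mathbf H^l$ in the direction $E$ is $\sum_{u<l}\mathbf H^uE\mathbf H^{l-1-u}$. So the first-order change of $\Delta=q(\mathbf H)x$ satisfies

$$\frac{\delta\Delta_i}{x_i}=\varphi_i+\delta q(\lambda_i),\qquad \varphi_i=\sum_{j=0}^d q[i,j]\,\frac{x_j}{x_i}\,E_{ij},\qquad i\in[d]. \tag{4}$$

For a $K$-element set $B\subset[d]$, let $(\ell_b)_{b\in B}$ be the Lagrange basis of $\mathcal Q$ at the points $\lambda_b$. Some $\delta q$ makes $\delta\Delta=0$ if and only if the $r$ linear forms

$$\psi_i^B=\varphi_i-\sum_{b\in B}\ell_b(\lambda_i)\,\varphi_b,\qquad i\in[d]\setminus B, \tag{5}$$

vanish at $(E,\alpha)$. In that case $\delta q$ is unique. The span of these forms does not depend on $B$, and we call its elements the *constraints* of the round. Thus $\ker D\Psi$ is isomorphic to the common kernel of the constraints of all rounds.

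**Reductions.** For a subspace $\mathcal N$ of perturbations $(E,\alpha)$, let $\rho_T(\mathcal N)$ be the largest rank on $\mathcal N$ of the constraints of $T$ rounds. The forms (5) are rational in $(x,q)$, so almost every choice of rounds attains this rank. Moreover, $\rho_T$ is lower semicontinuous on the subspaces of a given dimension, because a nonzero minor stays nonzero nearby.

For $\mathcal N'\subseteq\mathcal N$, we say that *$s$ rounds reduce $\mathcal N$ to $\mathcal N'$* if

$$\rho_{s+T}(\mathcal N)\ge\dim\mathcal N-\dim\mathcal N'+\rho_T(\mathcal N')\qquad\text{for all }T\ge0. \tag{6}$$

We use the following sufficient condition. Suppose that $s$ rounds depend on a parameter $\tau$, and that some of their constraints, restricted to $\mathcal N$, converge as $\tau\to\infty$ to independent forms with common kernel $\mathcal N'$. For large $\tau$ these constraints are independent, and their common kernel tends to $\mathcal N'$. Semicontinuity then gives (6).

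**Graphs.** For a simple graph $G$ on $\{0,\dots,d\}$ and a nonempty set $Z\subseteq[d]$, define

$$\mathcal N(G,Z)=\{(E,\alpha):\ E_{ij}=0\text{ for all non-adjacent }i\ne j,\ \ E_{ii}=0\text{ for all }i\in Z\}.$$

Given real *heights* $h_0,\dots,h_d$, the *gap* $\gamma_i$ is the maximum of $0$ and of the differences $h_j-h_i$ over the neighbors $j$ of $i$.

**Lemma 5.** *Let $R\subseteq[d]$. Suppose that each $i\in R$ has a positive gap and a unique highest neighbor $\pi(i)$. Let $G'$ be $G$ without the $|R|$ edges $\{i,\pi(i)\}$.*

*(a) If $|R|=r$ and $\gamma_i>\gamma_b$ for all $i\in R$ and $b\in[d]\setminus R$, then one round reduces $\mathcal N(G,Z)$ to $\mathcal N(G',Z)$.*

*(b) Suppose that every vertex of $[d]\setminus R$ is strictly higher than all its neighbors. If $R,R',Z$ are pairwise disjoint subsets of $[d]$ and $|R|+|R'|\le r$, then one round reduces $\mathcal N(G,Z)$ to $\mathcal N(G',Z\cup R')$.*

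*Proof.* The removed edges are distinct, since $i$ is the lower end of $\{i,\pi(i)\}$. Take $x_i=\tau^{h_i-h_0}$, so that $x_j/x_i=\tau^{h_j-h_i}$ in (4).

(a) Take $q(\lambda)=\lambda$ and $B=[d]\setminus R$. On $\mathcal N(G,Z)$, we have $\varphi_b=O(\tau^{\gamma_b})$ for $b\in B$, and $\tau^{-\gamma_i}\varphi_i\to E_{i\pi(i)}$ for $i\in R$. Hence $\tau^{-\gamma_i}\psi_i^B\to E_{i\pi(i)}$.

(b) Choose $v\in Z$ and a $K$-element set $B\subseteq[d]\setminus(R\cup R')$ that contains $v$. Define $p\in\mathcal Q$ by

$$p'(\lambda)=\prod_{b\in B\setminus\{v\}}(\lambda-\lambda_b),$$

and take $q(\lambda)=p(\lambda)+\lambda/\log\tau$.

For $i\in[d]\setminus R$, the height condition gives $\varphi_i\to p'(\lambda_i)E_{ii}$. This limit is zero for $i\in B$, because either $p'(\lambda_i)=0$ or $i=v\in Z$. For $i\in R'$ we therefore get $\psi_i^B\to p'(\lambda_i)E_{ii}$, with $p'(\lambda_i)\neq0$.

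For $i\in R$ and large $\tau$, we have $|q[i,\pi(i)]|\ge1/\log\tau$. All other terms of $\psi_i^B$ are $O(\tau^{\gamma})$ for some $\gamma<\gamma_i$. Hence $\psi_i^B/(q[i,\pi(i)]\,\tau^{\gamma_i})\to E_{i\pi(i)}$. $\square$

**Lemma 6.** *Let $2\le K\le d-1$. For almost every choice of $T$ rounds, their constraints have rank $\min\{Tr,n\}$ on the space of all perturbations, and rank $\min\{Tr,n-d\}$ on the subspace $\alpha=0$. In particular, (2) holds.*

*Proof.* The two spaces have dimensions $n+1$ and $n+1-d$. The perturbation $(\mathbf H,0)$ satisfies every constraint, since it gives $\varphi_i=\lambda_iq'(\lambda_i)$ and $\lambda q'(\lambda)\in\mathcal Q$. This proves the upper bounds on the ranks.

For the lower bounds, fix $v\in[d]$ and let $Z=\{v\}$. For the first claim, let $G$ be the complete graph on $\{0,\dots,d\}$. For the second, let $G$ be complete on $[d]$ with $0$ isolated. Then $\mathcal N(G,Z)$ has dimension $n$ or $n-d$, respectively. We reduce it to zero in three phases, lowering the dimension by $r$ per round except possibly in the last round.

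*Phase 1: pairs.* Choose $C\subseteq[d]$ with $|C|=r+2$, which is possible because $K\ge2$. Form $s=\lceil r/2\rceil$ disjoint ordered pairs in $C$. One or two vertices of $C$ stay unpaired. Give each pair $P$ a different number $\sigma_P>0$, and fix $\xi\ne0$.

For each pair $P=(j,j')$, use one round with

$$q(\lambda)=\lambda^2+\sigma_P\lambda,\qquad B=\{j,j'\}\cup([d]\setminus C).$$

Set $x_j=\tau^2$ and $x_{j'}=\xi\tau^2$. Set $x_b=\tau$ for $b\in[d]\setminus C$, and $x_i=1$ for $i\in C\setminus P$. Then $\varphi_b=O(\tau)$ for all $b\in B$, so

$$\tau^{-2}\psi_i^B\to(\lambda_i+\lambda_j+\sigma_P)E_{ij}+\xi(\lambda_i+\lambda_{j'}+\sigma_P)E_{ij'},\qquad i\in C\setminus P. \tag{7}$$

These $sr$ forms split into groups that involve disjoint sets of entries. Each unpaired $u\in C$ and each pair $(j,j')$ give one nonzero form in $E_{uj},E_{uj'}$. Any two pairs $P=(j,j')$ and $P'=(i,i')$ give four forms in the four entries between them.

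Eliminating three of these four entries shows that a nonzero solution requires $\chi(\sigma_P)=\chi(\sigma_{P'})$, where

$$\chi(\sigma)=\frac{(\lambda_i+\lambda_j+\sigma)(\lambda_{i'}+\lambda_{j'}+\sigma)}{(\lambda_i+\lambda_{j'}+\sigma)(\lambda_{i'}+\lambda_j+\sigma)}
=1-\frac{(\lambda_i-\lambda_{i'})(\lambda_j-\lambda_{j'})}{(\lambda_i+\lambda_{j'}+\sigma)(\lambda_{i'}+\lambda_j+\sigma)} .$$

This function is strictly monotone for $\sigma>0$, so there is no such solution. The forms (7) are thus independent for every $\xi\neq0$.

As $\xi\to0$, their common kernel tends to $\mathcal N(G_1,Z)$. Here $G_1$ is obtained from $G$ by deleting the edges between different pairs, and the edges from each unpaired vertex of $C$ to the first vertex of each pair. By semicontinuity, $s$ rounds reduce $\mathcal N(G,Z)$ to $\mathcal N(G_1,Z)$, which has codimension $sr$.

*Phase 2: hubs.* The paired vertices and one unpaired vertex of $C$ induce a tree $F$ in $G_1$, with $2s\ge r$ edges. List the following vertices as *hubs* $z_1,\dots,z_L$, in this order:

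- the second unpaired vertex of $C$, if there is one;
- the vertex $0$, for the first claim only;
- the vertices of $[d]\setminus C$.

If there is no hub, go to Phase 3. Otherwise we process the hubs in order and maintain the following invariant at stage $l$. The graph contains $F$, every other edge touches one of $z_l,\dots,z_L$, and each hub after $z_l$ is adjacent to every vertex of $F$. This holds for $G_1$ with $l=1$.

Let $N$ be the current set of neighbors of $z_l$ in $[d]$. In each of the following cases we apply Lemma 5(a). Heights that are not specified are $0$.

1. *$|N|\ge r$.* Choose $R\subseteq N$ of size $r$. Give $z_l$ height $1$ and the vertices of $R$ height $-2$. The gaps are $3$ on $R$ and at most $1$ elsewhere. The round removes $r$ edges at $z_l$, and we stay at stage $l$.

2. *$|N|<r$ and $l<L$.* Choose a set $N'$ of $r-|N|$ vertices of $F$ outside $N$, and let $R=N\cup N'$. Give $z_l$ height $5$, $z_{l+1}$ height $1$, and the vertices of $N'$ height $-2$. The gaps are at least $3$ on $R$ and at most $1$ on $[d]\setminus R$. The round removes the edges from $N$ to $z_l$ and from $N'$ to $z_{l+1}$. Only the edge $\{z_l,0\}$ can remain at $z_l$, and only if $0$ is a later hub. So the invariant holds at stage $l+1$.

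3. *$|N|<r$ and $l=L$.* Root $F$, and extend $N$ to a set $R$ of size $r$ by adding non-root vertices of $F$. Give $z_L$ height $1$ and the root height $0$. Give every other vertex of $F$ the height of its parent, minus $1$ if the vertex is in $R$. The gaps are at least $1$ on $R$ and are $0$ on $[d]\setminus R$. The unique highest neighbor is $z_L$ for a vertex of $N$, and is the parent for a vertex of $R\setminus N$. The round removes all edges at $z_L$ and leaves a subforest of $F$. This ends the phase.

*Phase 3: the forest and the diagonal.* The graph is now a forest on $[d]$, and $0$ is isolated. Root each tree, choosing $v$ as the root of its own tree. While at least $r$ edges remain, let $R$ be any $r$ non-roots. Assign heights along each tree as in case 3, and remove $r$ edges by Lemma 5(a). The vertices of $R$ then become roots.

When $f<r$ edges remain, let $R$ be the $f$ non-roots, and let the height of each vertex be minus its depth. There are $d-f-1\ge r-f$ roots other than $v$. Let $R'$ consist of $r-f$ of them. Lemma 5(b) removes all remaining edges and lowers the dimension by exactly $r$.

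Only diagonal entries are left. Apply Lemma 5(b) repeatedly with $R=\emptyset$, each time adding $\min\{r,d-|Z|\}$ vertices to $Z$, until $Z=[d]$.

Chaining (6) along these reductions gives the claimed ranks for $T\ge s$. For $T<s$, take $T$ out of $s$ rounds whose $sr$ constraints are independent. $\square$

**Lemma 7.** *Let $1\le K\le d-1$. The point $a$ is the only common zero of the partial derivatives of order $K-1$ of the components of all $w\in\mathcal W(\mathbf H,a)$.*

*Proof.* The statement is invariant under translations and orthogonal changes of coordinates, so we use the eigenbasis and the variable $x=\theta-a$. Condition (3) becomes

$$\sum_{i=1}^d\lambda_i^l\,x_iw_i(x)=0,\qquad l=1,\dots,K.$$

Fix a monomial, and let $u_i$ be its coefficient in $x_iw_i(x)$. Then $\sum_i\lambda_i^lu_i=0$ for $l=1,\dots,K$. Any $K$ columns of the matrix $(\lambda_i^l)_{l,i}$ are independent, so a nonzero solution $u$ has at least $K+1$ nonzero entries. Since $u_i\neq0$ requires $x_i$ to divide the monomial, the monomial has degree at least $K+1$. As $\deg w\le K$, the map $w$ is homogeneous of degree $K$. Its derivatives of order $K-1$ therefore vanish at $x=0$.

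Conversely, fix $j\in[d]$ and a set $I\ni j$ of $K+1$ indices. The same linear system has a solution $u$ whose support is exactly $I$. Define

$$w_i(x)=u_i\prod_{b\in I\setminus\{i\}}x_b\quad(i\in I),\qquad w_i(x)=0\quad(i\notin I).$$

Then $w\in\mathcal W(\mathbf H,a)$. For $i\in I\setminus\{j\}$, differentiating $w_i$ once in each of the $K-1$ variables indexed by $I\setminus\{i,j\}$ gives $u_ix_j$. Every common zero thus has $x_j=0$ for all $j$. $\square$
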